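\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\TLS}{\mathrm{TLS}}
\newcommand{\F}{\mathrm{F}}

\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for the Fasino--Fazzi iteration
on well posed Total Least Squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasino and Fazzi proved that a Gauss--Newton iteration with a suitable
step length, started at the least squares solution of $Ax\approx b$,
converges linearly to the Total Least Squares solution whenever the
latter exists and is unique. We give a short, elementary proof of their
theorem, with the same hypotheses and the same rates. The normal
equations yield a closed formula for the iterates in exact arithmetic,
and all the estimates follow from it. The argument also shows that the
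step length is defined and positive at every iteration.
\end{abstract}

\section{Introduction}

Total Least Squares (TLS) gives a meaning to an approximate linear system
$$
   Ax\approx b, \qquad A\in\R^{m\times n}, \qquad b\in\R^m \qquad (m\geq n),
$$
by making the smallest change to $A$ and $b$ that renders it consistent.

\begin{definition}[TLS solution]
A vector $x\in\R^n$ is a {\em TLS solution} of $Ax\approx b$ if
$(A+E)x=b+g$ for a matrix $(E\mid g)$ whose Frobenius norm is least among
those with $b+g\in\mathrm{Range}(A+E)$. The problem is {\em well posed}
if it has exactly one solution, denoted by $x_\TLS$.
\end{definition}

From now on, norms are $2$-norms, $C=(A\mid b)$, and $e$ is the last
canonical vector of $\R^{n+1}$. We write
$\sigma_1\geq\ldots\geq\sigma_{n+1}\geq 0$ for the square roots of the
eigenvalues of $C^TC$. We fix a unit eigenvector $v$ for the eigenvalue
$\sigma_{n+1}^2$, and set $\gamma=e^Tv$. The only fact we need from TLS
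theory is the classical translation of well posedness into these terms
\cite{golubvanloan,HuffelV_book}.

\begin{theorem}   \label{thm:wellposed}
The TLS problem is well posed exactly when $\sigma_n>\sigma_{n+1}$ and
$\gamma\neq0$. In that case $(x_\TLS^T,-1)^T=-v/\gamma$.
\end{theorem}

Fasino and Fazzi \cite{FF} compute $x_\TLS$ by applying the Gauss--Newton
method, with a particular step length, to the backward error
\begin{equation}   \label{eq:eta}
   \eta(x)=\frac{\|Ax-b\|}{\sqrt{1+x^Tx}}=\frac{\|Cy\|}{\|y\|},
   \qquad y=\begin{pmatrix} x\\ -1\end{pmatrix}.
\end{equation}
Their main result \cite[Thm.~3.2]{FF} concerns well posed problems and
the iteration started at the least squares solution $x_\LS$. It states
that the iterates and their scaled residuals converge with error
$O((\sigma_{n+1}/\sigma_n)^{2k})$, and that $\eta(x_k)$ converges with
error $O((\sigma_{n+1}/\sigma_n)^{4k})$.

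Their proof is geometric.\footnote{Statement numbers and comparisons
refer to the arXiv version of \cite{FF}. We know of no simpler earlier
proof, but we have not examined the text of the journal version.}
The scaled residuals are placed on an ellipsoid, and each step is
interpreted as a minimization on a tangent space followed by a
retraction. A constrained least squares problem, solved through a
bordered linear system, identifies this process with inverse iteration
for $C^TC$. After a check on the initial angle, estimates for the power
method are invoked. They are then carried back to the iterates by a
pseudoinverse and a Lipschitz bound on a compact set.

We replace that construction by three observations. First, the normal
equations of a Gauss--Newton step already are the equations of inverse
iteration. Second, $x_\LS$ is the result of one step from the origin.
This gives a formula for the iterates whose denominator is a diagonal
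entry of a positive definite matrix. Third, if the error in $x_k$ is
estimated first, the other two estimates follow from Taylor's formula.

The link between this algorithm and inverse iteration is due to Fasino
and Fazzi, whose proof also uses that $C^TC(x_\LS^T,-1)^T$ is a multiple
of $e$. Inverse iteration itself is an established tool for TLS problems
\cite{HuffelV_book}; for versions in which the last entry of the iterate
is kept fixed, see \cite{ADW,bjorck}. The idea of recognizing inverse
iteration in a projected correction equation is familiar from Newton's
method for eigenvectors \cite{EAS,PW}; see also \cite[App.~H]{PII}. Our
last step is the textbook analysis of the power method
\cite[\S 8.2]{matcomp}, which we write out. Our contribution is the
direct passage from the algorithm to that analysis.

Section 2 recalls the algorithm and examines a single step. Section 3
derives the formula for the iterates and proves the theorem. Section 4
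contains a closing comment.

\section{The Gauss--Newton iteration for TLS problems}

\subsection{The algorithm}

Let $\mu(x)=(1+x^Tx)^{-1/2}$. Then $\eta(x)=\|f(x)\|$, where the scaled
residual $f$ and its Jacobian matrix $J$ are
\begin{equation}   \label{eq:fJ}
   f(x)=\mu(x)(Ax-b), \qquad
   J(x)=\mu(x)A-\mu(x)^3(Ax-b)x^T .
\end{equation}
The iteration of \cite[\S 3]{FF} is displayed below. We work in exact
arithmetic and leave out the stopping test, which only truncates the
sequence.

\begin{center}
\fbox{\begin{tabular}{l}
{\bf Algorithm GN-TLS with optimal step length}\\[1mm]
$x_0:=x_\LS=\arg\min_x\|Ax-b\|$\\
{\tt for} $k=0,1,2,\ldots$\\
\hspace{6mm} $h_k:=\arg\min_h\|f(x_k)+J(x_k)h\|$\\
\hspace{6mm} $\delta_k:=1-\mu(x_k)^2\,x_k^Th_k$\\
\hspace{6mm} $x_{k+1}:=x_k+h_k/\delta_k$\\
{\tt end}
\end{tabular}}
\end{center}

The step length, called $\alpha_k$ in \cite{FF}, is $1/\delta_k$. We say
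that the algorithm is {\em well defined} if all its least squares
problems have unique solutions and no $\delta_k$ vanishes.

\subsection{A single step}

When $C$ has full column rank we set $G=(C^TC)^{-1}$. This matrix and all
its powers are symmetric and positive definite.

\begin{lemma}   \label{lem:step}
Let $C$ have full column rank. Let $x\in\R^n$, $y=(x^T,-1)^T$ and
$\mu=\mu(x)$. Then $\|f(x)+J(x)h\|$ has a unique minimizer $h$ and, with
$\delta=1-\mu^2x^Th$,
$$
   \begin{pmatrix} \delta x+h\\ -\delta \end{pmatrix}=\lambda\,Gy
   \qquad\text{for some } \lambda>0 .
$$
\end{lemma}

\begin{proof}
By \eqref{eq:fJ},
$$
   f(x)=\mu\,Cy, \qquad J(x)=\mu\,CP, \qquad\text{where}\quad
   P=\begin{pmatrix} I_n\\ 0\end{pmatrix}-\mu^2yx^T .
$$
The matrix $P$ has rank $n$: if $Pw=0$, the last row gives $x^Tw=0$, and
then the other rows give $w=0$. Hence $J(x)$ has rank $n$ and $h$ is
unique. Since $\mu^2y^Ty=1$, we have $P^Ty=0$, so $y$ spans the kernel
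of $P^T$.

The vector on the left in the statement is $z=y+Ph$, and
$f(x)+J(x)h=\mu\,Cz$. The normal equations therefore read $P^TC^TCz=0$.
This means that $C^TCz=\lambda y$ for some $\lambda$, that is,
$z=\lambda Gy$. Finally, $\lambda\,y^TGy=y^Tz=y^Ty$ shows that
$\lambda>0$.
\end{proof}

\section{Convergence}

Repeated use of Lemma \ref{lem:step} gives the iterates in closed form.

\begin{lemma}   \label{lem:formula}
If $C$ has full column rank, then the algorithm is well defined and, for
all $k\geq0$, we have $\delta_k>0$ and
\begin{equation}   \label{eq:formula}
   \begin{pmatrix} x_k\\ -1\end{pmatrix}
   =-\frac{G^{k+1}e}{e^TG^{k+1}e}.
\end{equation}
\end{lemma}

\begin{proof}
Since $f(0)=-b$ and $J(0)=A$, a step from $x=0$ has $h=x_\LS$ and
$\delta=1$, and so leads to $x_0$. We may thus start the iteration at
$x_{-1}=0$, for which \eqref{eq:formula} is trivial. If
\eqref{eq:formula} holds for some $k\geq-1$, then by Lemma
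\ref{lem:step} the vector $h_k$ is unique and
$$
   \begin{pmatrix} \delta_kx_k+h_k\\ -\delta_k\end{pmatrix}
   =-c\,G^{k+2}e \qquad\text{for some } c>0 .
$$
The last row gives $\delta_k=c\,e^TG^{k+2}e>0$. Division by $\delta_k$
gives \eqref{eq:formula} for $k+1$.
\end{proof}

We can now prove the theorem of Fasino and Fazzi.

\begin{theorem}   \label{thm:main}
Assume that the TLS problem with data $A$ and $b$ is well posed, and let
$\rho=(\sigma_{n+1}/\sigma_n)^2$. Then Algorithm GN-TLS with optimal step
length is well defined, its step lengths are positive, and, as
$k\to\infty$,
\begin{align*}
   \|x_k-x_\TLS\| &= O(\rho^k),\\
   \|f(x_k)-f(x_\TLS)\| &= O(\rho^k),\\
   |\eta(x_k)-\sigma_{n+1}| &= O(\rho^{2k}).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:wellposed}, $\rho<1$ and $\gamma\neq0$. Suppose first
that $\sigma_{n+1}>0$, so that Lemma \ref{lem:formula} applies. The
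symmetric matrix $B=\sigma_{n+1}^2G$ fixes $v$, and its eigenvalues on
$v^\perp$ lie in $(0,\rho]$. Hence $\|B^{k+1}-vv^T\|\leq\rho^{k+1}$, and
\eqref{eq:formula} gives
$$
   \begin{pmatrix} x_k\\ -1\end{pmatrix}
   =-\frac{B^{k+1}e}{e^TB^{k+1}e}
   =-\frac{\gamma v+O(\rho^k)}{\gamma^2+O(\rho^k)}
   =\begin{pmatrix} x_\TLS\\ -1\end{pmatrix}+O(\rho^k).
$$
This is the first estimate. The second follows because $f$ is smooth.

By \eqref{eq:eta}, $\eta(x)\geq\sigma_{n+1}>0$ for all $x$, with equality
at $x_\TLS$, where $y=-v/\gamma$. Thus $\eta=\|f\|$ is smooth and its
gradient vanishes at $x_\TLS$. Taylor's formula gives the third estimate:
$$
   \eta(x_k)-\sigma_{n+1}=O(\|x_k-x_\TLS\|^2)=O(\rho^{2k}).
$$

If $\sigma_{n+1}=0$, then $v$ spans the kernel of $C$. As $\gamma\neq0$,
the matrix $A$ has full column rank and $Ax_\TLS=b$. Hence $x_0=x_\TLS$,
$f(x_0)=0$ and $J(x_0)=\mu(x_0)A$. Every step has $h_k=0$ and
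$\delta_k=1$, and all three errors are zero.
\end{proof}

The next two remarks are by-products, and are not needed for the theorem.

\begin{remark}
The condition $\delta_k\neq0$, which is left implicit in the arXiv
version of \cite{FF}, depends on the starting point. Let $C$ have full
column rank. The last row in Lemma \ref{lem:step} and the case $k=0$ of
\eqref{eq:formula} show that, at an arbitrary point $x$,
$$
   \delta=-\lambda\,(Ge)^Ty=\lambda\,(e^TGe)\,(1+x_\LS^Tx).
$$
So the step length is undefined exactly when $x_\LS^Tx=-1$. By Lemma
\ref{lem:formula}, the iteration started at $x_\LS$ never meets such a
point.
\end{remark}

\begin{remark}
Under the hypothesis of Theorem \ref{thm:main}, the first estimate holds
with an explicit constant: for all $k\geq0$,
$$
   \|x_k-x_\TLS\|\leq\|x_\TLS\|\,(1+\|x_\TLS\|^2)\,\rho^{k+1}.
$$
To see this, we may assume $\sigma_{n+1}>0$. Put $Q=I-vv^T$ and
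$d=((x_k-x_\TLS)^T,0)^T$. The last entry of $d$ is zero, so
$(v^Td)^2\leq(1-\gamma^2)\|d\|^2$. Moreover, $Qv=0$, $QB=BQ$ and
$e^TB^{k+1}e\geq\gamma^2$. Therefore, by \eqref{eq:formula},
$$
   |\gamma|\,\|d\|\leq\|Qd\|=\frac{\|B^{k+1}Qe\|}{e^TB^{k+1}e}
   \leq\frac{\sqrt{1-\gamma^2}}{\gamma^2}\,\rho^{k+1}.
$$
The bound follows from $\gamma^{-2}=1+\|x_\TLS\|^2$.
\end{remark}

\section{Conclusions}

When $C$ has full column rank, the $k$-th iterate of the Fasino--Fazzi
algorithm is read off from the last column of $(C^TC)^{-(k+1)}$, scaled
so that its last entry is $-1$. Positive definiteness makes this scaling
possible at every step. For a well posed problem, the spectral theorem
then gives the rate for the iterates, and Taylor's formula gives the
rates for the scaled residual and the backward error.

\end{document}
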